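# Bias–Variance Tradeoffs for Vector Functionals: The Sharp Price of Affine Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear functional with values in a Hilbert space is estimated in Gaussian white noise, over a convex class on which the signal-to-noise ratio is at most $\Delta$. Every estimator can be replaced by an affine estimator with no larger maximum variance. The price is a factor in the maximum squared bias that depends only on $\Delta$ and on the ratio of variance to squared bias. The smallest factor valid for all such problems is found up to absolute constants, both for symmetric and for general convex classes. It follows that the minimax affine mean squared error is at most $80(1+\Delta)$ times the minimax mean squared error. For a fixed class with bounded signals and noise level $n^{-1/2}$, a minimax rate $n^{-\alpha}$ with $1/2<\alpha<1$ implies that affine estimators achieve the rate $n^{-(2\alpha-1)}$. Neither order can be improved in general.

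## 1. Introduction

Two numbers describe much of the behavior of a nonparametric estimator: its largest bias and its largest variance. For a real linear functional over a convex class, Low (1995) found all the pairs that can be achieved in white noise, and showed that affine estimators achieve them. This paper asks how much of that conclusion survives when the object of interest is a vector or a whole function.

The data are

$$Y(t)=\int_0^t Kf(s)\,ds+\sigma W(t),\qquad 0\le t\le 1, \tag{1.1}$$

where $W$ is Brownian motion, $f$ lies in a convex subset $\mathscr F$ of a real vector space, and $K$ is a linear map into $L_2[0,1]$. The target is $Lf$, where $L$ is a linear map into a separable Hilbert space $\mathscr H$. An estimator $\delta$ has bias $E_f\delta-Lf$ and variance $\operatorname{Var}_f\delta=E_f\|\delta-E_f\delta\|^2$. An affine estimator has the form $v+AY$, with $v\in\mathscr H$ and $A$ a Hilbert–Schmidt operator. Its mean is $v+AKf$ and its variance is $\sigma^2\|A\|_{HS}^2$.

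For real functionals, affine estimators are also within a constant factor of minimax for mean squared error [Ibragimov and Hasminskii (1984), Donoho (1994)]. For vector functionals the known positive results place conditions on the shape of $\mathscr F$. Pinsker (1980) treated ellipsoids, and Donoho, Liu and MacGibbon (1990) treated orthosymmetric quadratically convex sets. Juditsky and Nemirovski (2018) allowed arbitrary $K$ and $L$, and obtained a logarithmic factor for sets such as intersections of concentric ellipsoids. For direct observations the two risks can also be compared through inequalities between widths and entropy numbers, as in Neykov (2025).

Some such condition is needed, since on $\ell_1$ balls and certain Besov bodies affine estimators miss the optimal rate [Donoho, Liu and MacGibbon (1990), Donoho and Johnstone (1998)]. Derumigny and Schmidt-Hieber (2023) gave lower bounds on the bias–variance tradeoff itself in particular vector problems, including Sobolev balls and sparse sequences.

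We bound what nonlinear estimators can gain for every convex class and every $K$ and $L$. The only further assumption is a bound on the signal-to-noise ratio,

$$\|Kf-Kg\|_2\le 2\sigma\Delta,\qquad f,g\in\mathscr F. \tag{1.2}$$

Suppose that some estimator satisfies

$$\sup_{\mathscr F}\|E_f\delta-Lf\|\le B,\qquad \sup_{\mathscr F}\operatorname{Var}_f\delta\le V, \tag{1.3}$$

where $\Delta$, $B$ and $V$ are positive and finite. Put

$$\Lambda=\log\Big(1+\frac V{B^2}\Big),\qquad \nu=\frac{\Lambda}{\log(2+\sqrt\Lambda/\Delta)}, \tag{1.4}$$

$$\Gamma_1=1+\nu\max\Big(1,\frac{\Delta}{\sqrt\Lambda}\Big),\qquad \Gamma_2=(1+\nu)\Gamma_1. \tag{1.5}$$

We show that some affine estimator has variance at most $V$ and squared bias at most $C\Gamma_2B^2$. If $\mathscr F$ has a center of symmetry, $\Gamma_2$ can be replaced by $\Gamma_1$. For every $\Delta$, $B$ and $V$ there are problems in which these bounds are attained up to a constant. Here and below, $c$ and $C$ denote positive absolute constants. The orders of the two factors are as follows.

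| Range | Symmetric classes | General convex classes |
|---|---|---|
| $\Lambda\le 1$ | $1+\Delta\sqrt V/B$ | $1+\Delta\sqrt V/B$ |
| $1\le\Lambda\le\Delta^2$ | $\Delta\Lambda^{1/2}$ | $\Delta\Lambda^{3/2}$ |
| $\Lambda\ge\Delta^2$ | $1+\nu$ | $(1+\nu)^2$ |

No dimension, entropy or degree of ill-posedness enters. Because the variance is not inflated, the affine estimator can usefully be applied at another noise level. This gives a general inequality between the minimax affine mean squared error $R_A$ and the minimax mean squared error $R_N$. If $K\mathscr F$ has diameter at most $2r$ and the risks are indexed by $n=\sigma^{-2}\ge1$, then

$$R_A(n)\le 80(1+r)\,n\,R_N(n^2). \tag{1.6}$$

Thus affine estimation at most doubles the distance between the exponent of the minimax rate and the parametric exponent 1.

As in Low (1995), the starting point is the Cramér–Rao inequality. It says that the derivative of the mean of $\delta$ defines an affine estimator with no larger variance. For a real functional it is enough to average this derivative along a hardest segment. We average it over sums of many short random segments.

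Section 2 contains the one-dimensional analysis. Section 3 proves the upper bounds and Section 4 shows that they are attained. Section 5 treats mean squared error and rates of convergence, including density estimation.

## 2. One-dimensional normal mean problems

Write $I_1=[-1,1]$ and $I_2=[0,1]$. The index $j=1$ will correspond to symmetric classes, where a segment can be traversed in both directions from the center. The index $j=2$ will correspond to general classes.

The first part of the following theorem recovers the slope of a mean function at zero from nearby values. The second part constructs an estimator with small bias whose mean nevertheless has slope zero there. Polynomial approximation has a related role in the estimation of nonsmooth functionals; see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Theorem 1.** *Let $j\in\{1,2\}$ and let $m\ge1$ be an integer.*

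(i) *Let $a>0$ and $D=m^j/a$. There is a random pair $(t,\psi)$ with*

$$t\in aI_j,\qquad E|t|\le 1/D,\qquad |\psi|\le 10D,\qquad E\psi=0,\qquad E\psi t=1 \tag{2.1}$$

*and with the following property. Suppose that $X\sim N(\rho x,1)$, where $a^2\rho^2\le m$, and that $\gamma(X)$ has variance at most $s^2$ when $x=0$. Then $\varphi(x)=E_x\gamma(X)$ satisfies*

$$|\varphi'(0)-E\psi\varphi(t)|\le 10Ds\,(ea^2\rho^2/m)^{m/2}. \tag{2.2}$$

(ii) *Let $X\sim N(x,2/\Delta^2)$ and put*

$$a=\min(1,8\sqrt m/\Delta),\quad \kappa=\max(1,8\sqrt m/\Delta),\quad D=m^j/a,\quad H=(7\kappa)^{2m}. \tag{2.3}$$

*There is an estimator $\gamma(X)$ whose mean $\varphi$ satisfies*

$$\varphi'(0)=0,\qquad (\varphi(x)-x)^2\le |x|/D\quad\text{for }x\in I_j, \tag{2.4}$$

*and, for all real $x$,*

$$|\varphi'(x)|\le CH,\qquad |\varphi''(x)|\le CDH,\qquad \operatorname{Var}_x\gamma(X)\le CH^2/D^2. \tag{2.5}$$

**Proof.** We use three classical inequalities of Bernstein and Markov [DeVore and Lorentz (1993), Chapter 4]. If a polynomial $p$ of degree at most $d$ is bounded by 1 on $[-1,1]$, then

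$$|p'(0)|\le d,\qquad |p'(\pm1)|\le d^2,\qquad |p(z)|\le(2|z|+1)^d\quad\text{for }z\in\mathbb C. \tag{2.6}$$

Let $U$ be the polynomial of degree $m-1$ with $U(\sin^2y)=(\sin(my)/(m\sin y))^2$. Put $\Phi(t)=U(t^2/a^2)$ if $j=1$, and $\Phi(t)=U(t/a)$ if $j=2$. In both cases

$$\Phi(0)=1,\qquad 0\le\Phi(t)\le1,\qquad |t|\Phi(t)\le 1/D\quad\text{for }t\in aI_j. \tag{2.7}$$

(i) Let $p$ have degree at most $m$, and let $\|\cdot\|_\infty$ be the supremum norm on $aI_j$. If $j=1$, then $\Phi'(0)=0$, and (2.6) gives $|p'(0)|\le3D\|p\Phi\|_\infty$. If $j=2$, then (2.6) gives $|(p\Phi)'(0)|\le8D\|p\Phi\|_\infty$ and $|\Phi'(0)|\le2D$. In either case $|p'(0)|\le10D\|p\Phi\|_\infty$.

By the Hahn–Banach theorem there is a signed measure $\mu$ on $aI_j$, of total variation at most $10D$, such that $p'(0)=\int p\Phi\,d\mu$ for all these $p$. Draw $t$ from the subprobability measure $\Phi\,d|\mu|/(10D)$, and let $\psi$ be $10D$ times the sign of $\mu$ at $t$. With the remaining probability put $t=\psi=0$. Then $E\psi p(t)=p'(0)$ for every $p$ of degree at most $m$. This and (2.7) give (2.1).

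Expanding the likelihood ratio in Hermite polynomials gives

$$\varphi(x)=\sum_{k\ge0} c_k\frac{(\rho x)^k}{\sqrt{k!}},\qquad \sum_{k\ge1}c_k^2\le s^2.$$

For $|x|\le a$, the terms with $k>m$ have a sum of absolute value at most

$$s\Big(\sum_{k>m}\frac{(a\rho)^{2k}}{k!}\Big)^{1/2}\le s\Big(\frac{a^2\rho^2}{m}\Big)^{m/2}\Big(\sum_{k}\frac{m^k}{k!}\Big)^{1/2}=s\Big(\frac{ea^2\rho^2}{m}\Big)^{m/2}.$$

This proves (2.2).

(ii) Put $R(z)=z\Phi(z)\exp(-\Delta^2z^2/16)$ and $\varphi(x)=x-R(x)$. Clearly $\varphi'(0)=0$.

The polynomial $Dz\Phi(z)$ has degree at most $2m$ and is bounded by 1 on $[0,a]$. By (2.6) it is bounded by $(3+4|z|/a)^{2m}$ on $\mathbb C$. With $y=\Delta|z|/(8\sqrt m)$ we have $|z|/a=\kappa y$, and so

$$D|R(z)|\le\big[\kappa^2(3+4y)^2e^{-4y^2}\big]^m\exp\big(\Delta^2(\operatorname{Im}z)^2/8\big). \tag{2.8}$$

The function $(3+4y)^2e^{-4y^2}$ is at most 49 for $y\ge0$, and at most 1 for $y\ge1$. If $a<1$, then $\kappa=1$, so $|R(x)|\le1/D\le|x|$ for real $|x|\ge a$. Together with (2.7), this gives $|R(x)|\le\min(|x|,1/D)$ on $I_j$, and (2.4) follows.

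Let $\tau=2/\Delta^2$, and let $\zeta$ be a standard complex normal variable, so that $E|\zeta|^2=1$. For real $x$, (2.8) yields

$$\sum_{k\ge0}\frac{R^{(k)}(x)^2\tau^k}{k!}=E|R(x+\sqrt\tau\zeta)|^2\le\frac{H^2}{D^2}Ee^{(\operatorname{Im}\zeta)^2/2}\le\frac{2H^2}{D^2}. \tag{2.9}$$

Hence the Hermite series

$$\sum_{k\ge0}\frac{R^{(k)}(x)\tau^{k/2}}{k!}\mathrm{He}_k\Big(\frac{X-x}{\sqrt\tau}\Big)$$

converges in $L_2(P_x)$. Its sum is an unbiased estimator of $R$ at every parameter value, and its second moment at $x$ is the left side of (2.9). By completeness of the normal family, this estimator does not depend on $x$. Subtract it from $X$ to obtain $\gamma(X)$.

The terms $k=1,2$ of (2.9) give $|R'|\le H\Delta/D$ and $|R''|\le H\Delta^2/D$. Finally, (2.3) implies

$$1/8\le D/\Delta\le m^2\kappa\le H, \tag{2.10}$$

and (2.5) follows. □

## 3. Vector functionals in infinite-dimensional Gaussian models

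Return to model (1.1), and let $\delta$ satisfy (1.3). Call an affine estimator $\hat L$ *no more variable than* $\delta$ if

$$\operatorname{Var}(Q\hat L)\le\sup_{\mathscr F}\operatorname{Var}_f(Q\delta)\quad\text{for every bounded operator }Q\text{ on }\mathscr H. \tag{3.1}$$

Such an estimator has variance at most $V$. Moreover, no coordinate or contrast has a larger maximum variance than it has under $\delta$.

After dividing $Y$ by $\sigma$, we may take $\sigma=1$ in the proofs. Write $W(w)=\int w\,dW$ and $b(f)=E_f\delta-Lf$. For $f\in\mathscr F$,

$$E_{f+h}\delta=E_f\big[\delta\exp\big(W(Kh)-\|Kh\|_2^2/2\big)\big].$$

Thus $b$ is smooth on finite-dimensional subspaces. Its derivative at $f\in\mathscr F$ in the direction $h$ is

$$(A_fK-L)h,\qquad\text{where } A_fw=E_f[\delta\,W(w)]. \tag{3.2}$$

Bessel's inequality gives the Cramér–Rao bound $\|QA_f\|_{HS}^2\le\operatorname{Var}_f(Q\delta)$.

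Let $\mathscr A$ be the closed convex hull of $\{A_f:f\in\mathscr F\}$ in the space of Hilbert–Schmidt operators. It is weakly compact, and it contains the average of $A_f$ under any prior on a polytope in $\mathscr F$. Every $A\in\mathscr A$ has $\|A\|_{HS}\le\sqrt V$, and $v+AY$ is no more variable than $\delta$. It remains to find a member of $\mathscr A$ with small bias. We write $u\otimes w$ for the rank one operator with $\langle A,u\otimes w\rangle_{HS}=\langle u,Aw\rangle$.

**Lemma 1.** *Let $\mathscr G$ be a set of vectors $h$. Suppose that for every finitely supported distribution of $(h,u)$, with $h\in\mathscr G$, $u\in\mathscr H$ and $\|u\|\le1$, there is an $A\in\mathscr A$ such that*

$$\bar E\langle u,(AK-L)h\rangle\le\beta, \tag{3.3}$$

*where $\bar E$ is expectation under that distribution. Then some $A\in\mathscr A$ satisfies $\|(AK-L)h\|\le\beta$ for all $h\in\mathscr G$.*

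**Proof.** Given pairs $(h_i,u_i)$, $i\le k$, the vectors $(\langle u_i,(AK-L)h_i\rangle)_{i\le k}$ with $A\in\mathscr A$ form a compact convex set. If this set missed $(-\infty,\beta]^k$, a strictly separating hyperplane would give probability weights contradicting (3.3). So the weakly closed sets $\{A\in\mathscr A:\langle u,(AK-L)h\rangle\le\beta\}$ have the finite intersection property, and therefore have a common point. □

For a real functional, the lemma reduces to a one-dimensional subfamily. Take $\mathscr G=(\mathscr F-\mathscr F)/2$. Then $\bar E(uh)=(f_1-f_{-1})/2$ for two points of $\mathscr F$, and the average of $A_f$ over the segment between them gives $\beta=B$. After centering, this is the affine optimality proved by Low (1995).

For a vector functional no single segment suffices. The next proof samples segments, as in Maurey's empirical method [Pisier (1981)]. It then integrates by parts, as in the van Trees inequality [Gill and Levit (1995)].

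**Theorem 2.** *Suppose that $\mathscr F$ is convex and that (1.2) and (1.3) hold. Then there is an affine estimator $\hat L$, no more variable than $\delta$, with*

$$\sup_{\mathscr F}\|E_f\hat L-Lf\|^2\le 79B\big(B+\Delta\sqrt V\big). \tag{3.4}$$

**Proof.** Take $\mathscr G=(\mathscr F-\mathscr F)/2$ and fix a distribution as in Lemma 1. Draw $N$ independent copies $(h_l,u_l)$, and choose $f_l$, as a function of $h_l$, so that $f_l\pm h_l\in\mathscr F$. Independently draw $t_1,\dots,t_N$ from the density $\cos^2(\pi t/2)$ on $[-1,1]$. Then

$$\theta=\frac1N\sum_{l}(f_l+t_lh_l)\in\mathscr F.$$

The variables $\psi_l=\pi\tan(\pi t_l/2)$ have mean 0 and variance $\pi^2$. Integration by parts in each $t_l$ gives

$$E\,\frac1N\sum_l\langle u_l,(A_\theta K-L)h_l\rangle=E\Big\langle b(\theta),\sum_l\psi_lu_l\Big\rangle\le\pi B\sqrt N. \tag{3.5}$$

Let $G=\bar E(u\otimes Kh)$ and $G_N=N^{-1}\sum_l u_l\otimes Kh_l$. Since $\|Kh\|_2\le\Delta$, we have $E\|G_N-G\|_{HS}\le\Delta/\sqrt N$. For $A=EA_\theta$, the left side of (3.3) is the left side of (3.5) plus $E\langle A_\theta,G-G_N\rangle_{HS}$. Hence (3.3) holds with

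$$\beta=\pi B\sqrt N+\Delta\sqrt{V/N}.$$

Put $x=\Delta\sqrt V/(\pi B)$ and $N=\lfloor x\rfloor+1$. Then $\beta^2\le\pi^2B^2(4x+2)$. Take $A$ from the conclusion of Lemma 1, and choose $v$ so that $v+AY$ is unbiased at one point of $\mathscr F$. Its squared bias on $\mathscr F$ is at most $4\beta^2\le8\pi^2B^2+16\pi\Delta B\sqrt V$. □

Theorem 2 has the right order when the variance does not exceed the squared bias. For estimators that accept a large variance in order to reduce bias, the dependence on $V/B^2$ is only logarithmic.

**Theorem 3.** *Suppose that $\mathscr F$ is convex and that (1.2) and (1.3) hold. Then there is an affine estimator $\hat L$, no more variable than $\delta$, with*

$$\sup_{\mathscr F}\|E_f\hat L-Lf\|^2\le C\,\Gamma_2B^2. \tag{3.6}$$

*If $\mathscr F$ has a center of symmetry, then $\Gamma_2$ can be replaced by $\Gamma_1$.*

**Proof.** Let $j=1$ in the symmetric case and $j=2$ otherwise. Put $y=\sqrt\Lambda/\Delta$. Since $\log(2+y)\le2+y\le3\max(1,y)$,

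$$\nu\max(1,1/y)\ge\Delta\sqrt\Lambda/3. \tag{3.7}$$

If $V\le B^2$, then $\Lambda\ge(\log2)V/B^2$, and the result follows from (3.7) and Theorem 2. So assume that $\Lambda\ge\log2$.

Translate $\mathscr F$ so that $0\in\mathscr F$, with 0 the center in the symmetric case. Then $\|Kh\|_2\le2\Delta$ on $\mathscr F$. Set

$$m=\lceil2\nu\rceil,\qquad a=\min(1,y)/8,\qquad D=m^j/a.$$

Then

$$\max(8,\Delta)\le D\le C\Gamma_j. \tag{3.8}$$

The lower bound uses (3.7). The upper bound uses $\nu\ge\log2/\log3$ when $y<1$. Also

$$\frac{m}{4ea^2\Delta^2}\ge\frac{32\max(1,y)^2}{e\log(2+y)}\ge2+y,\qquad\text{so that}\qquad \Big(\frac{4ea^2\Delta^2}{m}\Big)^{m/2}\le e^{-\Lambda}. \tag{3.9}$$

Since $V\le B^2e^\Lambda$, we also have

$$\sqrt{\Lambda V}\,e^{-\Lambda}\le B. \tag{3.10}$$

By Lemma 1 with $\mathscr G=\mathscr F$, it is enough to prove (3.3) with $\beta=CB\sqrt D$. Fix a finitely supported distribution of $(h,u)$.

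*Splitting the target space.* The operator $\bar E(u\otimes u)$ has trace at most 1, so its $i$th largest eigenvalue is at most $1/i$. Let $J$ be the least nonnegative integer with $2^J\ge D/\Lambda$. For $1\le k\le J$, let $\Pi_k$ project onto the eigenvectors with positive eigenvalues and with indices $2^{J-k}\le i<2^{J-k+1}$. Put $\Pi_0=I-\sum_{k\ge1}\Pi_k$. Then

$$\operatorname{rank}\Pi_k\le\frac{2^{1-k}D}{\Lambda}\quad(k\ge1),\qquad \|\bar E(\Pi_ku\otimes\Pi_ku)\|_{op}\le\frac{2^k\Lambda}{D}\quad(k\ge0). \tag{3.11}$$

The prior will have one part for the leading directions $k\ge1$ and another for the range of $\Pi_0$.

*The prior.* For $1\le k\le J$, let $g_k$ be independent standard normal vectors in the ranges of the $\Pi_k$. Put

$$T_k=2\sqrt{\Lambda+k},\qquad p_k(u)=P(|\langle g_k,u\rangle|<T_k)\ge1-e^{-2(\Lambda+k)}\ge\tfrac12.$$

With $\ell(z)=\min(1,\max(0,z))$, define

$$\theta_0=\sum_{k=1}^J\frac1{8k^2}\,\bar E\Big[\ell\Big(\frac{\langle g_k,u\rangle+T_k}{2T_k}\Big)\frac{h}{p_k(u)}\Big].$$

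This is a nonnegative combination of points of $\mathscr F$ with total weight at most $\sum_k1/(4k^2)<1/2$. Hence $\theta_0\in\mathscr F/2$.

Let $N=\lfloor D/8\rfloor\ge D/16$. Draw $N$ copies $(h_l,u_l)$ of $(h,u)$, and $N$ copies $(t_l,\psi_l)$ of the pair in Theorem 1(i). All these copies and the $g_k$ are independent. For $1\le l\le N$ put

$$\theta=\theta_0+\sum_it_ih_i,\qquad \theta_l=\theta-t_lh_l,\qquad \chi_l=\Big(1-4\sum_{i\ne l}|t_i|\Big)_+.$$

If $\chi_l>0$, then $\sum_i|t_i|\le1/4+a<1/2$, so both $\theta_l$ and $\theta$ belong to $\mathscr F$. Moreover, $E\chi_l\ge1-4N/D\ge1/2$. We show that (3.3) holds for

$$A=\frac{E[\chi_1A_{\theta_1}]}{E\chi_1}\in\mathscr A.$$

*The leading directions.* Fix $k\ge1$. Condition on all the $t_i$ and $h_i$, with $\chi_1>0$, and let $E_g$ denote expectation over the normal vectors. Put

$$\xi_k=\frac{1\{|\langle g_k,u\rangle|<T_k\}}{p_k(u)}.$$

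Gaussian integration by parts and (3.2) give

$$E_g\bar E\big[\xi_k\langle\Pi_ku,(A_{\theta_1}K-L)h\rangle\big]=16k^2T_k\,E_g\langle g_k,b(\theta_1)\rangle. \tag{3.12}$$

By (3.11), the right side is at most $Ck^{5/2}2^{-k/2}B\sqrt D$ in absolute value.

For each $u$ we have $E_g\xi_k=1$ and $E_g(\xi_k-1)^2\le2e^{-2(\Lambda+k)}$. Replacing $\xi_k$ by 1 in (3.12) therefore leaves the term involving $L$ unchanged. To bound the change in the other term, we use the inequality

$$\|\bar E(v\otimes z)\|_{HS}^2\le\|\bar E(v\otimes v)\|_{op}\,\bar E\|z\|^2,$$

which follows by applying the Cauchy–Schwarz inequality to each coordinate of $z$. The change is at most

$$\sqrt V\,E_g\big\|\bar E[\Pi_ku\otimes(\xi_k-1)Kh]\big\|_{HS}\le\sqrt V\Big(\frac{2^k\Lambda}{D}\Big)^{1/2}2\sqrt2\,\Delta e^{-\Lambda-k}.$$

By (3.8) and (3.10), this is at most $3(\sqrt2/e)^kB\sqrt D$. Average with the weight $\chi_1$ and sum over $k$ to obtain

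$$\big|\bar E\langle(I-\Pi_0)u,(AK-L)h\rangle\big|\le CB\sqrt D. \tag{3.13}$$

*The remaining directions.* Put $\varphi_l(x)=\langle\Pi_0u_l,b(\theta_l+xh_l)\rangle$. The pair $(h_l,u_l)$ is independent of $(\chi_l,\theta_l)$. Hence, for every $l$,

$$E\chi_1\cdot\bar E\langle\Pi_0u,(AK-L)h\rangle=E[\chi_l\varphi_l'(0)]. \tag{3.14}$$

Condition on everything except $(t_l,\psi_l)$, with $\chi_l>0$. Along the line $\theta_l+xh_l$ there is a sufficient statistic $X\sim N(\rho x,1)$, where $\rho=\|Kh_l\|_2\le2\Delta$. By the Rao–Blackwell theorem, $\varphi_l$ differs by an affine function from the mean of a function of $X$ whose variance at $x=0$ is at most

$$s_l^2=\operatorname{Var}_{\theta_l}\langle\Pi_0u_l,\delta\rangle.$$

By (2.1), adding an affine function to $\varphi$ does not change the left side of (2.2). So Theorem 1(i) and (3.9) show that $\varphi_l'(0)$ is within $10Ds_le^{-\Lambda}$ of the conditional mean of $\psi_l\varphi_l(t_l)$.

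By (3.11), the average of $s_l^2$ over $u_l$ is at most $V\Lambda/D$. Using (3.10), we obtain

$$\big|E[\chi_l\varphi_l'(0)]-E[\chi_l\psi_l\langle\Pi_0u_l,b(\theta)\rangle]\big|\le10B\sqrt D. \tag{3.15}$$

The second expectation involves the same vector $b(\theta)$ for every $l$, so averaging over $l$ produces cancellation. Let $\chi=(1-4\sum_i|t_i|)_+$. Then $0\le\chi\le1$ and $|\chi_l-\chi|\le4|t_l|$. Also $\|b(\theta)\|\le B$ whenever some $\chi_l$ is positive. Therefore

$$\begin{aligned}\Big|\frac1NE\Big\langle b(\theta),\sum_l\chi_l\psi_l\Pi_0u_l\Big\rangle\Big|&\le\frac BN\Big(E\Big\|\sum_l\psi_l\Pi_0u_l\Big\|+4\sum_lE|t_l\psi_l|\Big)\\&\le B\Big(\frac{10D}{\sqrt N}+40\Big)\le80B\sqrt D.\end{aligned} \tag{3.16}$$

Since $E\chi_1\ge1/2$, equations (3.14)–(3.16) give $|\bar E\langle\Pi_0u,(AK-L)h\rangle|\le180B\sqrt D$. Together with (3.13), this proves (3.3). □

## 4. Problems in which the bounds are attained

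The examples are finite-dimensional. They fit (1.1) by identifying Euclidean space with a subspace of $L_2[0,1]$. The operator $K$ has a large kernel, which defeats every affine estimator whatever its variance.

The fact that nonlinear recovery remains possible on an $\ell_1$ ball goes back to Kashin (1977). We use it in the restricted isometry form of Candès and Tao (2005). The estimator first corrects a least squares fit, as in Zhang and Zhang (2014), and then applies Theorem 1(ii) to each coordinate.

**Lemma 2.** *Let $j\in\{1,2\}$, let $m\ge1$ be an integer and let $\Delta>0$. Define $D$ and $H$ by (2.3). There is a problem satisfying (1.2), with $\sigma=1$, $L$ the identity and*

$$\mathscr F=\{f\in I_j^M:\|f\|_1\le1\}$$

*for some $M$, in which every affine estimator has maximum squared bias at least $1/8$, while some estimator satisfies*

$$\sup_{\mathscr F}\|E_f\delta-f\|^2\le C/D,\qquad \sup_{\mathscr F}\operatorname{Var}_f\delta\le CH^{20}/D. \tag{4.1}$$

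**Proof.** Let $q=\lceil D\rceil$. Let $\omega$ be an even integer between $C_0H^{18}$ and $2C_0H^{18}$, where $C_0\ge64$ is a large absolute constant. Put $M=\omega q$ and $\eta=\omega^{-1/3}\le1/4$.

Consider a $p\times M$ matrix $S$ with independent symmetric entries $\pm p^{-1/2}$. If $p\ge C\eta^{-2}q\log(eM/q)$, then with probability greater than $1/2$,

$$|\langle z,(S^TS-I)x\rangle|\le\eta\|z\|\|x\| \tag{4.2}$$

for all $x$ and $z$ with at most $q$ nonzero coordinates each [Foucart and Rauhut (2013), Theorem 9.2]. With probability greater than $1/2$ we also have $\|S\|_{op}\le C(1+\sqrt{M/p})$ [Vershynin (2018), Theorem 4.4.5]. For large $C_0$ the choice $p=M/2$ is allowed. Fix a matrix with both properties and put $K=\Delta S$. The columns of $S$ have norm 1, so (1.2) holds.

For any $A$, the matrix $I-AK$ is the identity on a subspace of dimension $M/2$. Hence $\|(I-AK)e_i\|^2\ge1/2$ for some coordinate vector $e_i$. Both 0 and $e_i$ lie in $\mathscr F$, so the squared bias of $v+AY$ is at least $1/8$ at one of them.

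Write $|z|_q$ for the Euclidean norm of the $q$ largest coordinates of $z$ in absolute value, and put $[x]=\|x\|+q^{-1/2}\|x\|_1$. Sort the coordinates of $x$ by absolute value and divide them into consecutive blocks of size $q$. The norms of these blocks have sum at most $[x]$. Thus (4.2) implies

$$|\langle z,x\rangle|\le|z|_q[x],\qquad |(S^TS-I)x|_q\le\eta[x]. \tag{4.3}$$

By adding and subtracting an independent standard normal vector, form two independent observations $Y_\pm=Kf+\sqrt2Z_\pm$. Let $\tilde f$ be the minimizer of $\|Y_+-Kg\|$ over $g\in\mathscr F$ that has least Euclidean norm. Put $x=f-\tilde f$ and $\zeta=S^TZ_+$.

The projection inequality for the convex set $K\mathscr F$ gives $\|Sx\|^2\le\sqrt2\,|\zeta|_q[x]/\Delta$. Since $\|x\|_1\le2$, (4.3) gives

$$[x]^2\le2\|Sx\|^2+2\eta[x]^2+8/q.$$

It follows that $[x]\le6|\zeta|_q/\Delta+4/\sqrt q$. Each coordinate of $\zeta$ is standard normal, and $|\zeta|_q\le q^{5/12}\|\zeta\|_{12}$. By (2.10), the variable $\Xi=\sqrt q\,[x]$ therefore satisfies

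$$(E\,\Xi^4)^{1/4}\le C(1+q/\Delta)\,\omega^{1/12}\le CH\omega^{1/12}. \tag{4.4}$$

Now let

$$X=\tilde f+S^T(Y_--K\tilde f)/\Delta,\qquad \delta=(\gamma(X_i))_{i\le M},$$

with $\gamma$ from Theorem 1(ii). Given $Y_+$, we have $X_i\sim N(f_i+w_i,2/\Delta^2)$, where $w=(S^TS-I)x$. So the conditional mean of $\delta$ is $\varphi(f+w)$, with $\varphi$ applied to each coordinate. By (2.4),

$$\|\varphi(f)-f\|^2\le1/D. \tag{4.5}$$

To compare $\varphi(f+w)$ with $\varphi(f)$, first consider the $q$ largest coordinates of $w$ together with the $q$ largest coordinates of $f$. By (2.5) and (4.3), the difference on these coordinates has norm at most $CH\eta[x]$.

On the other coordinates, $|w_i|\le\eta[x]/\sqrt q$ and $\sum f_i^2\le1/q$. Since $\varphi'(0)=0$,

$$|\varphi(f_i+w_i)-\varphi(f_i)|\le CDH(|f_i|+|w_i|)|w_i|.$$

Using also $\|w\|\le C[x]$, we find

$$\|\varphi(f+w)-\varphi(f)\|\le CH\eta\,q^{-1/2}(\Xi+\Xi^2).$$

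By (4.4), the right side has root mean square at most $CH^3\omega^{-1/6}q^{-1/2}\le CD^{-1/2}$. Together with (4.5), this gives

$$E\|E(\delta\mid Y_+)-f\|^2\le C/D.$$

This bounds both the squared bias of $\delta$ and the variance of its conditional mean. By (2.5), the conditional variance is at most $CMH^2/D^2\le CH^{20}/D$. Thus (4.1) holds. Finally, averaging $\delta$ over the auxiliary normal vector removes the randomization, preserves the mean and does not increase the variance. □

**Theorem 4.** *For all positive $\Delta$, $B$ and $V$, and for $j=1,2$, there is a problem with $\mathscr F$ convex and (1.2) satisfied, in which some estimator satisfies (1.3) while every affine estimator $\hat L$ has*

$$\sup_{\mathscr F}\|E_f\hat L-Lf\|^2\ge c\,\Gamma_jB^2. \tag{4.6}$$

*For $j=1$ the class $\mathscr F$ can be taken symmetric.*

**Proof.** Again put $y=\sqrt\Lambda/\Delta$. First suppose that $\nu\ge560$, and take $m=\lfloor\nu/560\rfloor$ in Lemma 2. Then $m\le\Lambda$, so $7\kappa\le56\max(1,y)\le(2+y)^7$. Hence

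$$H^{20}\le(2+y)^{280m}\le e^{\Lambda/2}\le e^\Lambda-1=V/B^2.$$

Also

$$D=m^j\max\Big(1,\frac{\Delta}{8\sqrt m}\Big)\ge c\,\nu^j\max(1,1/y)\ge c\,\Gamma_j.$$

Multiplying $L$ and $\delta$ by a small constant times $B\sqrt D$ gives both (1.3) and (4.6).

Now suppose that $\nu<560$, and put $\rho=\min(1,\sqrt V/B)$. If $y\ge1$, then $\Gamma_j\le C$. If $y<1$, then $\Lambda\le\min(560\log3,V/B^2)$. In both cases

$$\Gamma_j\le C(1+\rho\Delta).$$

If $\rho\Delta<8$, the problem with $\mathscr F=[-1,1]$, $K=0$ and $Lf=Bf$ suffices, with $\delta=0$.

Otherwise apply Lemma 2 with $m=1$ and with $\rho\Delta$ in place of $\Delta$, so that $D=\rho\Delta/8$ and $H=49$. Replace its operator $K$ by $K/\rho$, which satisfies (1.2). In the new problem use

$$\delta^*(Y)=E\big[\delta\big(\rho Y+\sqrt{1-\rho^2}\,Z\big)\mid Y\big],$$

where $Z$ is an independent standard normal vector. This estimator has the same mean as $\delta$ had in the old problem. Its variance is at most $\rho^2$ times as large, because the Hermite component of degree $k$ is multiplied by $\rho^k$. Multiplying $L$ and $\delta^*$ by a small constant times $B\sqrt D$ again gives (1.3) and (4.6). □

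Theorems 3 and 4 determine the order of the largest possible gain from nonlinear estimation. In a particular problem the gain may of course be smaller.

## 5. Mean squared error and rates of convergence

Write $R_N(n)$ for the infimum of $\sup_{\mathscr F}E_f\|\delta-Lf\|^2$ over all estimators when $\sigma=n^{-1/2}$. Write $R_A(n)$ for the infimum over affine estimators. Here $n$ need not be an integer.

**Corollary 1.** *Suppose that $\mathscr F$ is convex and that $K\mathscr F$ has diameter at most $2r$, where $0<r<\infty$. For $n\ge1$,*

$$R_A(n)\le80(1+r\sqrt n)\,R_N(n) \tag{5.1}$$

*and*

$$R_A(n)\le80(1+r)\,n\,R_N(n^2). \tag{5.2}$$

*For every $r$ and $n$ there is a problem attaining (5.1) up to an absolute constant. For every $\alpha\in(1/2,1)$ there is a fixed problem with $r=1$ in which, as $n\to\infty$,*

$$R_N(n)\asymp n^{-\alpha},\qquad R_A(n)\asymp n^{-(2\alpha-1)}. \tag{5.3}$$

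**Proof.** For (5.1), apply Theorem 2 with $\Delta=r\sqrt n$ and with $B^2=V$ any number greater than $R_N(n)$. Theorem 4 with $B^2=V$, together with (3.7), shows that the order is attained.

For (5.2), apply Theorem 2 at the smaller noise level $1/n$, with $\Delta=rn$ and $B^2=V>R_N(n^2)$. Then use the resulting affine estimator at the noise level $n^{-1/2}$. Its bias does not change, so its squared bias is at most $79(1+rn)V$. Its variance is now at most $nV$. Adding these proves (5.2).

For (5.3), put $\beta=2\alpha-1$. Let $\mathscr F$ be the unit ball of $\ell_1$, observe $Y_i=f_i+\sigma Z_i$ for $i\ge1$, and let $(Lf)_i=i^{-\beta/2}f_i$. Under the uniform prior on $\{\pm e_i:i\le k\}$, with $k=\lceil n\rceil$, the least average risk of an affine estimator is

$$\sum_{i\le k}\frac{i^{-\beta}}{k+n}\ge\frac{k^{-\beta}}2.$$

Hence $R_A(n)\ge cn^{-\beta}$.

For an upper bound on $R_N(n)$, estimate $f_i$ by $Y_i$ when $i\le1/\sigma$. When $i>1/\sigma$, soft threshold $Y_i$ at $\sigma\lambda_i$, where $\lambda_i^2=2\log(i\sigma)$. The standard bound for soft thresholding [Donoho and Johnstone (1994)] gives

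$$E(\hat f_i-f_i)^2\le\sigma^2e^{-\lambda_i^2/2}+\min\big(f_i^2,\sigma^2(1+\lambda_i^2)\big)\le\frac\sigma i+\sigma|f_i|\sqrt{1+\lambda_i^2}.$$

Consequently,

$$R_N(n)\le\sigma^2\sum_{i\le1/\sigma}i^{-\beta}+\sigma\sum_{i>1/\sigma}i^{-1-\beta}+\sigma\sup_{i>1/\sigma}i^{-\beta}\sqrt{1+\lambda_i^2}=O(\sigma^{1+\beta})=O(n^{-\alpha}).$$

The two reverse inequalities in (5.3) now follow from (5.2). □

Inequality (5.1) alone would turn a rate $n^{-\alpha}$ into the rate $n^{-(\alpha-1/2)}$. The sharp exponent $2\alpha-1$ is twice as large. It is obtained by keeping bias and variance separate, so that the whole loss in Theorem 2 falls on the bias.

The proof of Theorem 2 uses the Gaussian model only through the derivative formula (3.2) and the bound on $\|A_f\|_{HS}$. It therefore applies to density estimation as well.

**Corollary 2.** *Let $\mathscr F$ be a convex class of densities on $[0,1]$ with $1/M\le f\le M$, and let $L$ be a linear map into $\mathscr H$. Let $R_N(n)$ be the minimax mean squared error based on $n$ independent observations. Let $R_A(n)$ be the corresponding risk for estimators of the form $n^{-1}\sum_ig(X_i)$. Then*

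$$R_A(n)\le C_M\min\big\{\sqrt n\,R_N(n),\ n\,R_N(n^2)\big\},$$

*where $C_M$ depends only on $M$.*

**Proof.** Let $\delta$ be based on $k$ observations and satisfy (1.3) with $B^2=V$. Put

$$g_f(x)=\sum_{i\le k}\big(E_f[\delta\mid X_i=x]-E_f\delta\big).$$

The mean of $\delta$ is a polynomial in $f$. Its derivative in a direction $h$ with $\int h=0$ is $\int g_fh$. Evaluated at $x=X_i$, the summands are projections of $\delta-E_f\delta$ onto mutually orthogonal subspaces. Hence $\int\|g_f\|^2f\le kV$, and the operator $A_fw=\int g_fw$ has $\|A_f\|_{HS}^2\le MkV$.

The proof of Theorem 2 now applies with $K$ the identity, $\sigma^2=1/(Mk)$ and $\Delta=M^{3/2}\sqrt k$. It gives $v$ and $g$ with

$$\int\|g\|^2\le MkV,\qquad \sup_{\mathscr F}\Big\|v+\int gf-Lf\Big\|^2\le79\big(1+M^{3/2}\sqrt k\big)V.$$

The estimator $n^{-1}\sum_{i\le n}(v+g(X_i))$ has this bias, and its variance is at most $M^2kV/n$. Take $k=n$ and $k=n^2$, and let $V$ decrease to $R_N(k)$. □
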